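# Threshold saturation for coupled LDPC weight enumerators and coupled diluted ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassani, Macris and Mori observed that spatial coupling moves the iterative threshold of the replica equations for the LDPC weight enumerator towards the Maxwell field of the underlying ensemble. They conjectured convergence as the window size $w$ grows, and expected the remaining wiggles to be exponentially small. We prove this threshold conjecture, with error at most $16d^5w\,2^{-w/(12d)}$, for all regular and irregular ensembles of positive design rate with variable degrees in $[3,d]$ and check degrees in $[2,d]$.

The method applies to every bounded-degree ensemble whose Belief Propagation (BP) rules are scalar, monotone and Lipschitz. When the ends of a long chain carry opposite boundary conditions, every solution of the replica equations obeys the Maxwell construction up to an error exponentially small in $w$. This covers weight enumerators and ferromagnetic Potts models in a nonnegative field, and Ising ferromagnets in a bounded random field. On such chains, for these three families and all but countably many fields, BP from arbitrary initial messages computes the true marginals. The average error vanishes as the size, the number of iterations, the length and the window grow, in this order.

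## I. Introduction

Convolutional LDPC codes [1], [2] are obtained by coupling copies of an ensemble along a chain. Their BP threshold approaches the area threshold of the underlying ensemble as the coupling window grows [3], [4]. This threshold saturation has been proved for finite-dimensional recursions [5]–[7] and for density evolution on symmetric channels [4], [8], [9]. The finite-window estimates of [3]–[5], [8] decay as a power of $w$.

Hassani, Macris and Urbanke argued from the Curie-Weiss (CW) chain that the phenomenon is not specific to inference [10]. Coupling should replace the van der Waals loop of a mean field model by its Maxwell plateau, up to exponentially small oscillations.

Hassani, Macris and Mori [11] examined this picture for the weight enumerator of an LDPC code, which is a diluted ferromagnet in a field $h\ge0$. They wrote the replica equations of the randomly coupled ensemble, extending [12], and solved them numerically. They conjectured that the largest field with a nontrivial solution satisfies
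$$\lim_{w\to\infty}\lim_{L\to\infty}h_{\rm it}^{(w,L)}=h_c, \tag{1}$$
where $-h_c$ is the slope of the straight part of the concave hull of the underlying growth rate. These equations act on densities even for regular ensembles, and the densities have no channel symmetry. The theorems quoted above therefore do not apply.

Here we prove (1), with an exponential rate, and we establish the Maxwell picture for a general class of diluted ferromagnets. Our estimate involves only the maximal degree and two Lipschitz constants. It needs no information on the number or stability of the fixed points. For the main examples we also show that coupling removes metastability on the graph itself. Earlier rigorous work on such ferromagnets includes the Bethe lower bounds of Ruozzi [13] and the analysis of locally tree-like models in [14], [15]. It does not address coupling.

Three questions of [11] are not treated: negative fields for codes, the deterministically coupled $(l,r,L)$ ensemble, and the number of codewords of one exact weight.

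## II. Models and Results

### A. Notations and preliminaries

An ensemble is given by a law for the variable nodes and a law for the check nodes. All degrees lie in $\{1,\dots,d\}$, with $d\ge2$, and the mean degrees are $\bar l$ and $\bar r$. Variables send messages $z\in[0,1]$ and checks send messages $y\in[0,1]$.

A variable of degree $k$ carries a function $\phi(y_1,\dots,y_k)$ and rules $z_j=u_j(y_{\setminus j})$. A check carries a function $\psi(z_1,\dots,z_k)$ and rules $y_j=\hat u_j(z_{\setminus j})$. There is one edge function $\gamma(z,y)$. The variable nodes depend on a field $h$ in an interval $J$, and for each $h$ the node functions are uniformly bounded.

We call the ensemble *ferromagnetic* if the following conditions hold.

- **(F1)** $\phi-\gamma(u_j(y_{\setminus j}),y_j)$ does not depend on $y_j$, and $\psi-\gamma(z_j,\hat u_j(z_{\setminus j}))$ does not depend on $z_j$. Thus the rules are those of BP.
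- **(F2)** The rules are nondecreasing in each message, and $\gamma$ is supermodular.
- **(F3)** In each message, $\gamma$ is $M$-Lipschitz and the rules are $\Lambda$-Lipschitz, with $\Lambda\ge1$.
- **(F4)** The rules $u_j$ are nondecreasing in $h$, and $\phi$ is convex and differentiable in $h$. The local magnetization $m=\partial_h\phi$ lies in $[-1,1]$ and is continuous and nondecreasing in the messages.

*(a) Weight enumerators.* Write the bits as spins $s_v=\pm1$ and give each codeword the weight $\exp(h\sum_v s_v)$, with $J=[0,\infty)$. Then $\gamma=\ln(1+zy)$ and
$$\phi=\ln\Big(e^h\prod_j(1+y_j)+e^{-h}\prod_j(1-y_j)\Big),\qquad \psi=\ln\frac{1+\prod_j z_j}{2}.$$
The rules are $z=\tanh(h+\sum\tanh^{-1}y_j)$ and $y=\prod z_j$. Since $\partial z/\partial y_j=(1-z^2)/(1-y_j^2)\le1$, we can take $M=\Lambda=1$.

*(b) Random-field Ising ferromagnets.* The spins have fields $h+h_v$, where the $h_v$ are i.i.d., bounded and of either sign, and $J=\mathbb R$. The checks carry log-supermodular weights $W$, bounded away from $0$ and $\infty$, for instance $e^{\beta ss'}$ with $\beta\ge0$. The functions $\gamma,\phi$ are as in (a), with field $h+h_v$, and $\psi=\ln\sum_sW(s)\prod_j\frac{1+s_jz_j}{2}$. Here $z\in[-1,1]$ and $|y|\le\theta$ for some $\theta<1$. We rescale both ranges to $[0,1]$. The check rules are monotone by the FKG inequality [16].

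*(c) Ferromagnetic Potts models.* There are $q\ge2$ colors, and the field $h\in J=[0,\infty)$ favors color 1. With a coupling parameter $\theta\in[0,1)$, we have $\gamma=\ln(1+(q-1)zy)$, $\psi=\ln(1+(q-1)\theta z_1z_2)$ and
$$\phi=\ln\Big(e^h\prod_j(1+(q-1)y_j)+(q-1)\prod_j(1-y_j)\Big).$$
One can take $M=q-1$ and $\Lambda=q^2$. In this example $s_v$ denotes the indicator of color 1.

A *density* is a probability measure on $[0,1]$. We use the weak topology and the stochastic order $\preceq$, so monotone sequences converge. Let $\mathsf V(Y)$ be the law of the message sent by a variable along a uniformly random edge when its inputs are i.i.d. with law $Y$. Define $\mathsf C(X)$ likewise for checks. Both maps are continuous and monotone. With i.i.d. inputs, put
$$A(Y)=\frac{\mathbb E\phi}{\bar l},\quad \hat A(X)=\frac{\mathbb E\psi}{\bar r},\quad \mathsf m(Y)=\mathbb E m,\quad \langle X,Y\rangle=\iint\gamma\,dX\,dY .$$

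A *fixed point* of the underlying ensemble is a density with $\Pi=\mathsf V(\hat\Pi)$, where $\hat\Pi=\mathsf C(\Pi)$. Its Bethe free energy and magnetization are
$$U(\Pi)=\bar l\,\big\{A(\hat\Pi)+\hat A(\Pi)-\langle\Pi,\hat\Pi\rangle\big\},\qquad \omega(\Pi)=\mathsf m(\hat\Pi).$$
Its growth rate is $U-h\omega$. For a regular code and point masses, this is the function $G(\omega)$ of [11]. The fixed points at a given field form a nonempty compact set, and we define
$$f(h)=\max_{\Pi\text{ fixed at }h}U(\Pi),\qquad \hat G(\omega)=\inf_{h\in J}\{f(h)-h\omega\}.$$
Lemma 6 below shows that $f$ is convex and that $\hat G$ is the concave hull, with slopes in $-J$, of the underlying growth rate.

### B. The coupled ensembles

We place $n$ variables at each position $1,\dots,L$. Each edge of a variable at position $i$ leads to a check at a uniform position in $\{i,\dots,i+w-1\}$, as in [3], [11]. We only use the local limit as $n\to\infty$: a tree whose nodes and edge offsets are independent. The replica equations are
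$$X_i=\frac1w\sum_{k=0}^{w-1}\Pi_{i-k},\qquad \hat\Pi_i=\mathsf C(X_i),\qquad Y_i=\frac1w\sum_{k=0}^{w-1}\hat\Pi_{i+k}, \tag{2}$$
$$\Pi_i=(T\Pi)_i:=\mathsf V(Y_i),\qquad 1\le i\le L. \tag{3}$$
The magnetization of a profile is $\frac1L\sum_{i=1}^L\mathsf m(Y_i)$. A *supersolution* is a profile with $T\Pi\preceq\Pi$.

We always set $\Pi_i=\delta_1$ for $i\le0$. There are two choices at the other end.

*The terminated chain.* Here $\Pi_i=\delta_1$ for $i>L$. This is the boundary condition of [11].

*The open chain.* Here $\Pi_i=\delta_0$ for $i>L$. For a code, this deletes the checks that reach beyond position $L$. In (b) the two ends are plus and minus, and in (c) they are wired and free.

### C. Main results

Throughout, we write
$$\varepsilon_w=16\,Md\,w\,2^{-w/(12d\Lambda)}. \tag{4}$$

**Theorem 1 (Maxwell construction).** *Fix a ferromagnetic ensemble and a window $w$. Take any solutions of the open chains, with $L\to\infty$, whose fields converge to $h\in J$ and whose magnetizations converge to $\omega$. Then*
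$$\hat G(\omega)\le f(h)-h\omega\le\hat G(\omega)+\varepsilon_w .$$

The first inequality holds by definition. The second says that
$$f(h')\ge f(h)+(h'-h)\omega-\varepsilon_w\qquad\text{for all }h'\in J. \tag{5}$$
Without the error term, (5) states that $(\omega,h)$ lies on the isotherm given by the Maxwell construction.

For codes, $\delta_1$ is the *trivial* fixed point, and $U(\delta_1)=h$. Put
$$h_c=\min\{h\ge0:f(h)=h\},\qquad \omega_c=f'(h_c^-).$$
Let $h_{\rm it}^{(w,L)}$ be the supremum of the fields $h\ge0$ at which the terminated chain has a nontrivial solution, with $\sup\emptyset=0$.

**Theorem 2 (weight enumerators).** *Consider an LDPC ensemble of positive design rate, with variable degrees in $[3,d]$ and check degrees in $[2,d]$. Then $0<h_c<\infty$ and $\omega_c<1$, and the following hold.*

*(i) For every $w$,*
$$h_c\le\lim_{L\to\infty}h_{\rm it}^{(w,L)}\le h_c+16\,d^5w\,2^{-w/(12d)} .$$

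*(ii) Let $\omega_c<\omega<1$. As $L\to\infty$, every limit point $h$ of the fields of open-chain solutions with magnetization $\omega$ satisfies*
$$-\frac{\varepsilon_w}{\omega-\omega_c}\le h-h_c\le\frac{\varepsilon_w}{1-\omega}.$$
*Such solutions exist for all large $L$ if $\varepsilon_w<h_c(\omega-\omega_c)$.*

*(iii) For the $(l,r)$-regular ensemble, $f(h)=\max_{0\le\omega\le1}\{G(\omega)+h\omega\}$. Hence $h_c=\sup_{0\le\omega<1}G(\omega)/(1-\omega)$ is the Maxwell field of [11], and (1) holds.*

Part (ii) bounds the wiggles along the plateau of the open chain. The dependence on the ratio $w/d$ is necessary, in the following sense.

**Proposition 3.** *For the $(l,r)$-regular ensemble with $3\le l<r$, and for $L\ge w$,*
$$h_{\rm it}^{(w,L)}\ge\frac14\ln\frac{r-1}{64w}.$$
*On the other hand, $h_c$ stays bounded as $r\to\infty$ with $l/r$ fixed.*

We now turn to the graph itself. For $h$ in the interior of $J$, let
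$$\rho_w(h)=\inf_{\eta>0,\ h\pm\eta\in J}\frac{f(h+\eta)+f(h-\eta)-2f(h)+2\varepsilon_w}{\eta}.$$
This tends to zero as $w\to\infty$ wherever $f$ is differentiable, hence for all but countably many $h$. It is $O(\sqrt{\varepsilon_w})$ wherever $f$ has a second-order expansion, hence for almost every $h$.

**Theorem 4 (no metastability).** *Consider the open chain in example (a), (b) or (c), with $h$ in the interior of $J$. Let $\bar s_v$ be the Gibbs mean of $s_v$, and let $m_v^{(t)}$ be its BP estimate after $t$ iterations. Then*
$$\limsup_{L\to\infty}\limsup_{t\to\infty}\limsup_{n\to\infty}\frac1{nL}\sum_v\mathbb E\sup|m_v^{(t)}-\bar s_v|\le\rho_w(h),$$
*where the supremum is over all initial messages in $[0,1]$.*

*In example (b), run the heat-bath dynamics for time $t$, at rate one per spin, from any configuration. It can be coupled to a Gibbs sample so that, in the same limit, the expected fraction of disagreements is at most $\rho_w(h)/2$.*

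### D. Analogy with the CW chain

In the continuum CW chain, translation invariance yields a conserved quantity, which gives the equal area rule [10]. The potential method of [5], [8] imitates this on the lattice by shifting the profile by one position, at a cost $O(1/w)$.

We keep the potential, but replace the shift by a difference operator of order proportional to $w$. Equations (2)–(3) are polynomial in the densities. This makes the profile behave like an analytic function of $i/w$, however singular the densities are, so the chain rule holds to exponential accuracy. The same principle underlies the discretization theory of analytic flows [17], [18]. A sharp boundary would destroy the regularity, so we compare with a chain whose boundaries are smoothed by the classical convolution cut-offs [19].

## III. Analysis of the Potential

By (F1), the derivatives along a signed measure $\nu$ of mass zero are
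$$A'(Y)[\nu]=\langle\mathsf V(Y),\nu\rangle,\qquad \hat A'(X)[\nu]=\langle\nu,\mathsf C(X)\rangle. \tag{6}$$
Supermodularity, applied to monotone couplings, gives $\langle X'-X,Y'-Y\rangle\ge0$ when the two pairs are ordered in the same direction. Integrating (6) along a segment, we obtain
$$A(Y')-A(Y)\ge\langle\mathsf V(Y),Y'-Y\rangle,\qquad \hat A(X')-\hat A(X)\ge\langle X'-X,\mathsf C(X)\rangle \tag{7}$$
whenever the two arguments are comparable, in either direction.

The potential of the chain is
$$\mathcal U(\Pi)=\sum_{i=1}^L\big\{A(Y_i)-\langle\Pi_i,Y_i\rangle\big\}+\sum_{i=1}^{L+w-1}\hat A(X_i).$$

**Lemma 5.** *If $T\Pi\succeq\Pi$ or $T\Pi\preceq\Pi$, then the iterates $T^t\Pi$ converge to a solution whose potential is at least $\mathcal U(\Pi)$.*

*Proof.* The iterates are monotone, so they converge to a solution. Let primes refer to $\Pi'=T\Pi$. By (7), the sum of the terms $A$ increases by at least $\sum_i\langle\Pi_i',Y_i'-Y_i\rangle$. The sum of the terms $\hat A$ increases by at least
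$$\sum_i\langle X_i'-X_i,\hat\Pi_i\rangle=\sum_i\langle\Pi'_i-\Pi_i,Y_i\rangle .$$
These two bounds add up to the increase of $\sum_i\langle\Pi_i,Y_i\rangle$. So $\mathcal U$ does not decrease at any step. ∎

**Lemma 6.** *If $\Pi$ is a fixed point at field $h$, then $f(h')\ge U(\Pi)+(h'-h)\omega(\Pi)$ for all $h'\in J$. In particular, $f$ is convex and 1-Lipschitz.*

*Proof.* Evaluate the formula for $U(\Pi)$ at the field $h'$. By convexity of $\phi$, the result is at least the stated right-hand side. By (F4), the image of $\Pi$ at the field $h'$ is comparable to $\Pi$. Now apply Lemma 5 with $w=L=1$. ∎

## IV. Analysis of the Coupled Chain

The three theorems rest on the following statement.

**Proposition 7.** *Fix $h$, $w$ and a fixed point $\Pi^*$. There is a fixed point $\Pi^-$ with*
$$U(\Pi^-)\ge U(\Pi^*)-\varepsilon_w, \tag{8}$$
*and there are densities $P_0\preceq P_1\preceq\cdots$ converging to $\Pi^-$, such that for every $L$:*

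*(i) every supersolution of the open chain satisfies $\Pi_i\succeq P_{L-i}$ for $i\le L$;*

*(ii) every supersolution of the terminated chain satisfies $\Pi_i\succeq\Pi^-$ for all $i$.*

By (F1) and (F3), $\phi$ and $\psi$ are $M$-Lipschitz in each argument. Subtracting constants does not affect (8). We may therefore assume that $|\gamma|\le M$, and that $|\phi|,|\psi|\le Mk$ at nodes of degree $k$. Then $|A|,|\hat A|\le M$. Put
$$N=\lfloor w/(12d\Lambda)\rfloor .$$

### A. A chain with smooth boundaries

Let $\chi(x)=\mathbb P\big(x+w(\theta_1+\dots+\theta_{N+2})\le0\big)$, with the $\theta_a$ independent and uniform on $[0,1]$. This function is nonincreasing and of class $C^{N+1}$. It equals $1$ for $x\le-(N+2)w$ and $0$ for $x\ge0$. Each derivative after the first replaces a uniform density by a signed measure of total variation $2/w$. Hence
$$\|\chi^{(j)}\|_\infty\le\tfrac12(2/w)^j,\qquad\|\chi^{(j)}\|_{L^1}\le(2/w)^{j-1},\qquad 1\le j\le N+1. \tag{9}$$

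For $\ell\ge(N+3)w$, set $\alpha_i=\chi(i+\ell)$ and $\beta_i=1-\chi(i)$. On all of $\mathbb Z$, consider (2) together with
$$\Pi_i=\alpha_i\Pi^*+\beta_i\delta_0+(1-\alpha_i-\beta_i)\mathsf V(Y_i). \tag{10}$$

Iterating from the constant profile $\delta_0$ gives the minimal solution $\Pi^\ell$. By induction, every iterate is at most $\Pi^*$, and is nonincreasing in both $i$ and $\ell$. We can therefore define
$$P_k=\lim_{\ell\to\infty}\Pi^\ell_{-k},\qquad \Pi^-=\lim_{k\to\infty}P_k .$$
By continuity, $\Pi^-$ is a fixed point.

Take a supersolution of the open chain, extend it by its boundary values, and translate position $L$ to $0$. For large $\ell$, the coefficients $\alpha_i$ vanish on the chain, so this profile is a supersolution of (10). It dominates $\Pi^\ell$, which proves (i). For the terminated chain the same argument applies to every translate, which proves (ii).

It remains to prove (8). If $N=0$, then $\varepsilon_w\ge8Md$ while $|U|\le3Md$, so (8) holds. From now on $N\ge1$, and hence $w\ge24$. We write $\Pi$ for $\Pi^\ell$.

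### B. Regularity of the profile

For a signed measure $\nu$, let $\|\nu\|$ be its total variation, so that probability measures have norm one. If $\nu$ has mass zero, let $|\nu|_W$ be the supremum of $\int F\,d\nu$ over 1-Lipschitz $F$.

For a sequence $\mu=(\mu_i)$ of probability measures, write $\Delta\mu_i=\mu_{i+1}-\mu_i$ and
$$\|\mu\|_R=\sum_{j=0}^N\frac{R^j}{j!}\sup_i\|\Delta^j\mu_i\|,\qquad[\mu]_R=\sum_{j=1}^N\frac{R^j}{j!}\sum_i|\Delta^j\mu_i|_W .$$
The second quantity is summed over positions. This will keep the errors independent of the length of the chain.

If $F$ is $\lambda$-Lipschitz in each argument and $\nu_a$ has mass zero, then
$$\Big|\int F\,d\nu_1\cdots d\nu_p\Big|\le\lambda|\nu_a|_W\prod_{b\ne a}\|\nu_b\|. \tag{11}$$
Let $\mu_i$ be the image of $\mu_i^1\otimes\dots\otimes\mu_i^p$ under such a function. The discrete Leibniz rule reads
$$\Delta^j(\mu'\otimes\mu'')_i=\sum_k\binom jk\Delta^k\mu'_i\otimes\Delta^{j-k}\mu''_{i+k}.$$
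Together with (11), it gives
$$\|\mu\|_R\le\prod_a\|\mu^a\|_R,\qquad[\mu]_R\le\lambda\sum_a[\mu^a]_R\prod_{b\ne a}\|\mu^b\|_R. \tag{12}$$

Let $B_i$ be the law of a variable $\xi$ that equals $1$, $-1$ and $0$ with probabilities $\alpha_i$, $\beta_i$ and $1-\alpha_i-\beta_i$. The differences of $\alpha$ and $\beta$ of orders $1,\dots,N$ have disjoint supports. Also, $\Delta^j\chi(i)$ is the integral of $\chi^{(j)}(i+t_1+\dots+t_j)$ over $[0,1]^j$. So (9) gives
$$\|B\|_R\le e^{2R/w},\qquad[B]_R\le2Re^{2R/w}.$$
Define
$$a(R)=\max\{\|X\|_R,\|Y\|_R,e^{2R/w}\},\qquad b(R)=\max\{[X]_R,[Y]_R,[B]_R\}.$$

The density (10) is the law of a message that equals a sample of $\Pi^*$ if $\xi=1$, equals $0$ if $\xi=-1$, and follows the variable rule if $\xi=0$. Given the node, its edge and that sample, the message is a function of at most $d$ independent inputs, $\Lambda$-Lipschitz in each. The same holds for the check messages. Thus (12) yields
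$$\|\Pi\|_R,\ \|\hat\Pi\|_R\le a^d,\qquad[\Pi]_R,\ [\hat\Pi]_R\le\Lambda d\,b\,a^{d-1}. \tag{13}$$

**Lemma 8.** *For $R\le w/(6d\Lambda)$ we have $a(R)^d\le e$ and $b(R)\le6R$, uniformly in $\ell$.*

*Proof.* We have $\Delta X_i=(\Pi_{i+1}-\Pi_{i+1-w})/w$, and similarly for $Y$. Therefore
$$a(R)\le1+\frac2w\int_0^Ra(s)^d\,ds .$$
As long as $a\le1+1/d$, the right-hand side is at most $1+e/(3d)<1+1/d$. By continuity, $a\le1+1/d$ on the whole range, so $a^d\le e$.

For ordered densities, $|X_{i+1}-X_i|_W$ is the difference of their means. The profiles are monotone, so $\sum_i|\Delta X_i|_W\le1$, and likewise for $Y$. The formula for $\Delta X_i$ then gives $[X]_R\le R+\frac2w\int_0^R[\Pi]_s\,ds$, with the analogous bound for $Y$. Since $[B]_R\le2.4R$, (13) implies
$$b(R)\le2.4R+\frac{2e\Lambda d}{w}\int_0^Rb(s)\,ds .$$
Gronwall's inequality gives $b(R)\le2.4e^{e/3}R\le6R$. ∎

### C. An almost exact chain rule

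Let $\log_N(x)=\sum_{k=1}^N(-1)^{k-1}x^k/k$, the Taylor polynomial of $\ln(1+x)$. Our discrete derivative is $D=\log_N(\Delta)$.

**Lemma 9.** *Let $S_i=\int F\,d\mu^1_i\cdots d\mu_i^p$, where $F$ is $\lambda$-Lipschitz in each argument. Let $\tilde DS_i$ be the sum of the $p$ terms obtained by replacing one factor $\mu^a_i$ by $D\mu^a_i$. Then*
$$\sum_i|DS_i-\tilde DS_i|\le2^{-N-1}\lambda\sum_a[\mu^a]_{2N}\prod_{b\ne a}\|\mu^b\|_{2N}.$$

*Proof.* Let $\Delta_a$ act on the $a$-th factor. On the product, $\Delta$ acts as $\prod_a(1+\Delta_a)-1$. So $D-\tilde D$ acts as $Q(\Delta_1,\dots,\Delta_p)$, where
$$Q(x)=\log_N\Big(\prod_a(1+x_a)-1\Big)-\sum_a\log_N(x_a).$$
The logarithm of a product is the sum of the logarithms, so all terms of total degree at most $N$ cancel.

Every remaining monomial $\prod_a x_a^{j_a}$ comes from the first term, and has $\sum_aj_a>N$ and all $j_a\le N$. Its coefficient is at most, in absolute value,
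$$\sum_{k=1}^N\frac1k\prod_a\binom k{j_a}\le\prod_a\frac{N^{j_a}}{j_a!}\le2^{-N-1}\prod_a\frac{(2N)^{j_a}}{j_a!}.$$
For each monomial, choose $a$ with $j_a\ge1$ and apply (11). Summing over $i$ and over the monomials gives the claim. ∎

### D. Proof of the free energy bound (8)

Consider
$$S_i=\hat A(X_i)+\Big\{\alpha_i\langle\Pi^*,Y_i\rangle+\beta_i\langle\delta_0,Y_i\rangle+(1-\alpha_i-\beta_i)A(Y_i)\Big\}-\langle\Pi_i,Y_i\rangle .$$
Note that $A$ is the average of $\phi/k$ under the degree-biased node law, and similarly for $\hat A$. Each of the three terms is thus an average of forms covered by Lemma 9.

- The first has at most $d$ factors $X$, and $\lambda=M$.
- The second has the factor $B$ and at most $d$ factors $Y$, and $\lambda=2M$.
- The third has the two factors $\Pi$ and $Y$, and $\lambda=M$.

We apply Lemma 8 and (13) with $R=2N$, for which $6R\le w/(d\Lambda)$. This gives
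$$\sum_i|DS_i-\tilde DS_i|\le2^{-N-1}\cdot6R\,eM\,\{d+2(d+1)+\Lambda d+1\}\le7.5\,Mw\,2^{-N}. \tag{14}$$

Fix $i_0\le-(N+3)w$ and take $\ell>-i_0$. Then $D\beta_i=0$ for $i\le i_0$, and $D\alpha_i=0$ for $i>i_0$. Put $g(Y)=\langle\Pi^*,Y\rangle-A(Y)$.

By (6) and (10), differentiating the factors $Y$ inside the braces gives $\langle\Pi_i,DY_i\rangle$. This cancels the corresponding part of the last term. Hence, for $i\le i_0$,
$$\tilde DS_i=\langle DX_i,\hat\Pi_i\rangle-\langle D\Pi_i,Y_i\rangle+g(Y_i)\,D\alpha_i. \tag{15}$$

We sum over $i\le i_0$. Only finitely many terms are nonzero, because $\Pi_i=\Pi^*$ far to the left. We then let $\ell\to\infty$, followed by $i_0\to-\infty$, and write $o(1)$ for terms that vanish in this limit. For each fixed $k$, $\Pi_{i_0+k}$ tends to $\Pi^-$.

By (2), the first two terms of (15) sum to
$$-\frac1w\sum_{k=0}^{w-1}\ \sum_{i_0-k<i\le i_0}\langle D\Pi_i,\hat\Pi_{i+k}\rangle=o(1).$$
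The sum of the $DS_i$ telescopes:
$$\sum_{i\le i_0}DS_i=\sum_{k=1}^N\frac{(-1)^{k-1}}k\Delta^{k-1}S_{i_0+1}-\hat A(\Pi^*)=\frac{U(\Pi^-)-U(\Pi^*)}{\bar l}-g(\hat\Pi^*)+o(1).$$
Since $\sum_iD\alpha_i=-1$, (14) and (15) give
$$\frac{U(\Pi^-)-U(\Pi^*)}{\bar l}\ge\sum_i(-D\alpha_i)\{g(\hat\Pi^*)-g(Y_i)\}-7.5\,Mw\,2^{-N}-o(1). \tag{16}$$

As $Y_i\preceq\hat\Pi^*$, (7) shows that the expression in braces is nonnegative. It is also at most $4M$.

It remains to check that $-D\alpha_i$ is almost nonnegative. The number $D\chi(i)$ is the derivative at $i$ of the polynomial interpolating $\chi$ at $i,\dots,i+N$. The interpolation remainder formula gives
$$|D\chi(i)-\chi'(i)|\le\frac{\|\chi^{(N+1)}\|_\infty}{N+1}.$$
The left-hand side is nonzero for at most $(N+3)w$ values of $i$. By (9), its sum over $i$ is at most $2(2/w)^N\le2\cdot2^{-N}$. Since $\chi'\le0$, the sum in (16) is at least $-8M2^{-N}$.

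Using $w\ge24$ and $\bar l\le d$, we conclude that
$$U(\Pi^-)-U(\Pi^*)\ge-8Md\,w\,2^{-N}\ge-\varepsilon_w .$$
This completes the proof of Proposition 7. ∎

### E. Proof of Theorem 1

Let $h'<h$ and choose $h''\in(h',h)$. Apply Proposition 7 at the field $h''$, with $\Pi^*$ a maximizer of $U$.

For large $L$ the given solutions have field at least $h''$, so they are supersolutions at $h''$. Thus $\Pi_i\succeq P_{L-i}$. The function $\mathsf m$ is continuous and monotone in the density, and monotone in the field. Averaging over positions therefore gives $\omega\ge\omega(\Pi^-)$. By Lemma 6 and (8),
$$f(h')\ge U(\Pi^-)+(h'-h'')\omega(\Pi^-)\ge f(h'')-\varepsilon_w+(h'-h'')\omega .$$
Letting $h''\to h$ proves (5) for $h'<h$.

The substitution $z\to1-z$, $y\to1-y$, $h\to-h$, combined with reflection of the chain, preserves (F1)–(F4) and the open boundary condition. It changes the sign of $\omega$, and so gives the case $h'>h$. ∎

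## V. Analysis of the LDPC Ensembles

### A. Proof of Theorem 2(i) and (ii)

Write $\zeta=(1-z)/(1+z)$ and $\eta=(1-y)/(1+y)$. The rules give $\zeta=e^{-2h}\prod\eta_j$ and $\eta\le\sum\zeta_j$. At a fixed point, the means therefore satisfy
$$\bar\zeta\le e^{-2h}\bar\eta^2,\qquad\bar\eta\le d\,\bar\zeta .$$
A nontrivial fixed point thus has $\bar\eta\ge e^{2h}/d$ and $\bar\zeta\ge d^{-2}$. In particular, none exists when $e^{2h}>d$.

At the variable end of a random edge, $1-m=2\zeta\eta/(1+\zeta\eta)\ge\zeta\eta$, with $\zeta$ and $\eta$ independent. Removing the degree bias, we find that every nontrivial fixed point has
$$1-\omega(\Pi)\ge d^{-4}. \tag{17}$$

The function $f(h)-h$ is convex, nonnegative and zero for large $h$. It is positive at $0$, because there $U(\delta_0)=(1-\bar l/\bar r)\ln2$. Hence $0<h_c<\infty$. For $h<h_c$ the maximizers are nontrivial, and their magnetizations are slopes of $f$ by Lemma 6. So $\omega_c\le1-d^{-4}$.

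*Existence of the limit in (i).* A nontrivial solution of length $L$, extended by $\delta_1$, is a supersolution for length $L+1$. Its iterates decrease to a nontrivial solution. So $h_{\rm it}^{(w,L)}$ is nondecreasing in $L$.

*Lower bound.* Let $h<h_c$, and start the terminated chain from a constant profile equal to a maximizer of $U$. The iterates increase. By Lemma 5, they converge to a solution with $\bar l\,\mathcal U\ge Lf(h)-O(w)$. The trivial solution has $\bar l\,\mathcal U=Lh+O(w)$. Since $f(h)>h$, the two differ for large $L$.

*Upper bound.* Suppose that the terminated chain has a nontrivial solution at some $h>h_c$. Apply Proposition 7 with $\Pi^*=\delta_1$. By part (ii) of that proposition, $\Pi^-$ is nontrivial. Lemma 6 and (8) give
$$h_c=f(h_c)\ge h-\varepsilon_w+(h_c-h)\,\omega(\Pi^-).$$
With (17), this yields $h-h_c\le d^4\varepsilon_w$, which proves (i).

*The plateau.* Take $h'=h_c$ in (5). Inserting $f(h)\ge h$, and then $f(h)\ge h_c+(h-h_c)\omega_c$, gives
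$$(h-h_c)(1-\omega)\le\varepsilon_w,\qquad(h_c-h)(\omega-\omega_c)\le\varepsilon_w. \tag{18}$$
These are the bounds in (ii).

For existence, choose $h_1$ with $\tanh h_1>\omega$. Every profile has magnetization above $\omega$ at the field $h_1$. Under the stated assumption, the second inequality of (18) shows that, for large $L$, every solution at field $0$ has magnetization below $\omega$.

Consider the map that replaces $\Pi$ by $T\Pi$, adds to the field the difference between $\omega$ and the current magnetization, and projects the field onto $[0,h_1]$. It has a fixed point by Schauder's theorem. The field of this fixed point cannot be $0$ or $h_1$, so its magnetization is $\omega$. ∎

### B. Proof of Theorem 2(iii)

We must show that fixed points which are not point masses cannot increase $f$. Put
$$K(m,z)=-\sum_\pm\frac{1\pm m}2\ln\frac{1\pm z}2,\qquad H(m)=K(m,m).$$
An edge with messages $z,y$ has magnetization $m=(z+y)/(1+zy)\ge z$, so $K(m,z)$ is bounded. All edges of a variable have the same magnetization $m$, and substitution gives
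$$\phi-\sum_j\ln(1+z_jy_j)=hm-(l-1)H(m)+\sum_jK(m,z_j).$$
At a fixed point, the pair $(z_j,y_j)$ has law $\Pi\otimes\hat\Pi$ whether it is viewed from a variable or from a check. Therefore
$$U=\mathbb E\{hm-(l-1)H(m)\}+\frac lr\,\mathbb E\Big\{\psi(z_1,\dots,z_r)+\sum_{j=1}^rK(m_j,z_j)\Big\}. \tag{19}$$

The last expression in braces is the entropy of the BP belief at the check. This belief is a law on even words with magnetizations $m_j$. By Gibbs' inequality, the expression can only increase if we replace the $z_j$ by other values and keep the $m_j$.

We replace $z_j$ by $z(m_j)$, where $z(m)\in[0,1]$ is the unique solution of $m=(z+z^{r-1})/(1+z^r)$. We then use Hölder's inequality in the form $1+\prod_j x_j\le\prod_j(1+x_j^r)^{1/r}$. The result is $U\le\mathbb E\{hm+G(m)\}$, where
$$G(m)=\min_{z\in[0,1]}\Big\{\frac lr\ln\frac{1+z^r}2+lK(m,z)\Big\}-(l-1)H(m). \tag{20}$$
The minimum is attained at $z(m)$, again by Gibbs' inequality.

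For a point mass solution, at any real field, (19) reads $U=hm+G(m)$. So (20) is indeed the growth rate of [11]. We have shown that $f(h)\le\max_m\{G(m)+hm\}$.

For the converse, recall that $G(1)=0$ and $G'(m)=-h(m)$, where $h(m)$ is the field at which $z(m)$ is a scalar fixed point [11]. Also $h(0)=0$. Hence a maximizer of $G(m)+hm$ on $[0,1]$ either equals $1$ or satisfies $h(m)=h$. In both cases it is a fixed point at the field $h$. ∎

### C. Proof of Proposition 3

Put $x=(r-1)/w$ and $h=\frac14\ln(x/64)$. We may assume $h\ge0$. Let $c=e^{-2h}/2$, so that $c^2x=16$. Iterate the terminated chain from $\delta_0$. We claim that $\bar\zeta_i\ge c$ on $\{1,\dots,L\}$ at every step.

Assume this holds at some step. The window of the check position $i+k$ contains at least $n_k=\min(k+1,w-k)$ positions of the chain. Since $z\le1-\zeta$, the mean of its message $y$ is at most $e^{-cxn_k}$. The sum of these bounds over $k$ is at most
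$$\frac2{e^{cx}-1}\le\frac4{(cx)^2}.$$
Using $\eta\ge1-2y$, the next value of $\bar\zeta_i$ is at least
$$e^{-2h}\Big(1-\frac{8(l-1)}{w(cx)^2}\Big)\ge e^{-2h}\Big(1-\frac8{c^2x}\Big)=c .$$
The limit is thus a nontrivial solution, which proves the first assertion.

For the second, put $p=(1-m)/2$, so that $h_c=\sup G/(2p)$. We evaluate (20) at $z=m$, and at the $z$ with $(1-z)/(1+z)=\sqrt{p/r}$. In the second case we use $\sum_{k\text{ even}}\binom rkt^k\le e^{r^2t^2/2}$. This gives
$$G\le p\ln\frac ep-\frac l{2r}\min(rp,1),\qquad G\le p\Big\{\frac l2\ln(er)-\Big(\frac l2-1\Big)\ln\frac1p\Big\}.$$
The second bound is nonpositive for $p\le(er)^{-3}$. For large $r$ at fixed $l/r$, the first is negative for $(er)^{-3}\le p\le1/r$. Hence $G>0$ requires $p\ln(e/p)>l/(2r)$, which keeps $p$ away from zero. As $G\le\ln2$, the field $h_c$ is bounded. ∎

## VI. Analysis of the Dynamics on the Graph

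We prove Theorem 4 by the usual comparison of extreme boundary conditions, as in [14], [15].

Let $m_v^{t,+}$ and $m_v^{t,-}$ be the BP estimates when all initial variable messages equal $1$ and $0$, respectively. The boundary messages of the chain stay fixed. By (F2), every other initialization gives an estimate between these two.

If the neighborhood of $v$ used by BP is a tree, then also
$$m_v^{t,-}\le\bar s_v\le m_v^{t,+}.$$
Indeed, the two estimates are exact means on that tree with extreme conditions on its outer layer.

- In (a), Griffiths' second inequality [20] states that $\bar s_v$ is nondecreasing in each nonnegative multi-spin coupling. Parity checks are infinite couplings. Freezing the outer layer to $+1$ gives the upper bound. Deleting its fields and all outside checks gives the lower bound.
- In (b), the FKG inequality gives the comparison with the minus and plus conditions.
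- In (c), represent the field by a ghost vertex. The random-cluster measure on the tree then lies stochastically between the free and wired measures [21].

As $n\to\infty$, almost all neighborhoods are trees. The average of $\mathbb E\,m_v^{t,\pm}$ tends to the magnetization of the profile obtained by iterating (3) from $\delta_1$ or $\delta_0$. As $t\to\infty$, these profiles converge to the maximal and minimal solutions of the open chain.

By (5), every limit point $\omega$ of the magnetizations of these solutions, as $L\to\infty$, satisfies
$$\frac{f(h)-f(h-\eta)-\varepsilon_w}\eta\le\omega\le\frac{f(h+\eta)-f(h)+\varepsilon_w}\eta .$$
Any two limit points thus differ by at most $\rho_w(h)$. This proves the first assertion.

For the heat-bath dynamics, run four copies with the same clocks and uniform variables. Start them from the given configuration, a Gibbs sample, all plus and all minus. Log-supermodularity ensures that the order is preserved. So the probability that the first two copies disagree at $v$ is at most half the difference of the means of $s_v$ in the last two.

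This difference can only increase if we freeze the two extreme copies on the outer layer of the neighborhood used by $k$ iterations of BP. Let $n\to\infty$ and then $t\to\infty$. The frozen dynamics on the finite tree reach equilibrium, with means $m_v^{k,\pm}$. Letting $k\to\infty$ and then $L\to\infty$ gives the bound $\rho_w(h)/2$. ∎
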